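# Best Constants in the Capacity Bound for Rademacher and Sub-Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pollard (1989) bounded the supremum of an empirical process by introducing random signs, exchanging the signs for normal variables, and then chaining. The bound is a multiple of the integral of $(\log D)^{1/2}$, where $D$ denotes the packing numbers of the index set. This paper finds how far such bounds can be improved. For the expected one-sided supremum of a Rademacher process the best multiple is exactly 2, the same as for a centered Gaussian process. For a centered process known only to have sub-Gaussian increments it is exactly $e\sqrt2$. In each case the worst possible supremum under a constraint $\log D\le NH$ is found to first order as $N\to\infty$, for every decreasing $H$ with bounded support and integrable square root. Chaining is optimal for sub-Gaussian processes. For Rademacher processes it gives way to an information inequality. For empirical processes, with packing numbers calculated from the sample, the best multiple lies between 3.39 and 4.

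*Key words and phrases:* Maximal inequality, Rademacher process, capacity, chaining, symmetrization, mutual information, empirical process.

## 1. INTRODUCTION

Much of empirical process theory depends on an inequality of the form

$$
\mathbb P\sup_t Z(t)\le K\int_0^\delta(\log D(x))^{1/2}\,dx. \tag{1}
$$

Here $Z$ is a centered process, $\delta$ is the radius of its index set about some fixed index point, and $D(x)$ is the largest number of index points that lie more than $x$ apart.

Pollard (1989) passed from the empirical process to such an integral in three steps. Random signs cost a factor of 2. Exchanging the signs for normal variables costs a factor of $(\pi/2)^{1/2}$. Chaining then supplies a constant $K$. He pointed out that the second step is optional, because sums with random signs already have sub-Gaussian increments. In the discussion, Giné and Zinn (1989) added that the step gains nothing when one seeks sufficient conditions for limit theorems.

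The two routes do differ in their constants, and neither reaches the truth. No argument that uses only sub-Gaussian increments can bring $K$ below $e\sqrt2=3.84\ldots$. The best $K$ for Gaussian processes is 2, so the route through normal variables can give $\sqrt{2\pi}=2.50\ldots$ for random signs. The best $K$ for random signs is also 2.

The last assertion is the main result. It cannot come from comparing each Rademacher process with its Gaussian counterpart, because for the cube $\{-1,1\}^n$ the ratio of the expected suprema is exactly $(\pi/2)^{1/2}$. The proof works with the signs themselves. It bounds the supremum by the information that noisy observations carry about the maximizing index point.

Section 2 states the results. Section 3 constructs the examples that give the lower bounds, and settles the sub-Gaussian case. Section 4 proves the information inequality, and Section 5 converts it into a bound involving $D$. Section 6 returns to empirical processes, where most of the factor of 2 from symmetrization turns out to be unavoidable. Section 7 describes earlier work and the questions that remain.

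As in Pollard's paper, $\mathbb P$ denotes both probability and expectation, and $\mu f$ denotes the integral of $f$ with respect to $\mu$. Logarithms are natural, and monotonicity is meant in the weak sense. The vector $\sigma$ has independent coordinates, each equal to $\pm1$ with probability $\frac12$. The letter $g$ denotes a standard normal variable or vector, independent of the variables to which it is added.

## 2. TWO EXTREMAL PROBLEMS

Let $(T,\rho)$ be a totally bounded pseudometric space. Write $D(x)$ for the largest number of points in $T$ whose mutual distances all exceed $x$. Its logarithm is the *capacity* of $T$. Fix $t_0$ in $T$ and put $\delta=\sup_t\rho(t,t_0)$. Three kinds of centered process will be considered.

- A *Rademacher process* has the form $Z(t)=\langle v(t),\sigma\rangle$, for vectors $v(t)$ in some $\mathbb R^n$ with $|v(s)-v(t)|\le\rho(s,t)$.
- A *Gaussian process* has joint normal distributions, with $\mathbb P|Z(s)-Z(t)|^2\le\rho(s,t)^2$.
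- A *sub-Gaussian process* satisfies $\mathbb P\exp(\lambda(Z(s)-Z(t)))\le\exp(\frac12\lambda^2\rho(s,t)^2)$ for all real $\lambda$.

An expected supremum will mean the supremum of the expected maxima over finite subsets of $T$. This agrees with the usual meaning if $T$ is countable or if the sample paths are continuous.

On a finite set, a Gaussian process can be written as $\langle v(t),g\rangle$. If each coordinate of $g$ is replaced by a standardized sum of $m$ signs, the result is a Rademacher process for the same $\rho$. As $m\to\infty$ the moments of its maximum converge, by the central limit theorem and uniform integrability. Upper bounds therefore pass from Rademacher to Gaussian processes, and lower bounds pass the other way.

Call $H:(0,\infty)\to[0,\infty)$ a *profile* if it is decreasing, vanishes for all large $x$, and has $\int_0^\infty H^{1/2}<\infty$. Write $M_{\rm rad}(H)$ for the supremum of $\mathbb P\sup_tZ(t)$ over all Rademacher processes, on all index sets with $\log D\le H$. Define $M_{\rm gauss}$ and $M_{\rm sub}$ in the same way. Then

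$$
M_{\rm gauss}(H)\le M_{\rm rad}(H)\le M_{\rm sub}(H).
$$

The two problems are to find $M_{\rm rad}$ and $M_{\rm sub}$. Their solutions involve

$$
\Lambda(H)=\int_0^\infty\inf_{x>0}\Big(H(x)+\frac{x^2}{4r^2}\Big)\,dr
\qquad\text{and}\qquad
\Gamma(H)=\inf\sum_{k\ge1}x_{k-1}(2H(x_k))^{1/2}.
$$

The last infimum runs over positive sequences $x_0\ge x_1\ge\cdots$ that tend to zero and have $H(x_0)=0$. Multiplying $H$ by $N$ multiplies both functionals by $N^{1/2}$.

### 2.1 Theorem

(i) *Inequality (1) holds with $K=2$ for all Rademacher processes and all centered Gaussian processes. For neither kind of process can the constant be reduced.*

(ii) *For every profile, $M_{\rm rad}(H)\le\Lambda(H)$, and*

$$
\lim_{N\to\infty}N^{-1/2}M_{\rm rad}(NH)=\lim_{N\to\infty}N^{-1/2}M_{\rm gauss}(NH)=\Lambda(H).
$$

### 2.2 Theorem

(i) *Inequality (1) holds with $K=e\sqrt2$ for all centered sub-Gaussian processes. The constant cannot be reduced.*

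(ii) *For every profile, $M_{\rm sub}(H)\le\Gamma(H)$, and*

$$
\lim_{N\to\infty}N^{-1/2}M_{\rm sub}(NH)=\Gamma(H).
$$

*The lower bounds remain valid if every increment $Z(s)-Z(t)$ is required to be symmetric, with absolute value stochastically smaller than $\rho(s,t)|g|$.*

One family of profiles shows that, in both theorems, the optimality of the constant follows from part (ii).

### 2.3 Example

For $0<\varepsilon<\frac12$ let $H(x)=\min(x^{-2},\varepsilon^{-2})$ when $x<1$, and $H(x)=0$ otherwise. Then $\int H^{1/2}=1+\log(1/\varepsilon)$.

If $\varepsilon^2\le r\le\frac14$, then $H(x)+x^2/4r^2\ge1/r$ for every $x$. Thus

$$
\Lambda(H)\ge2\log(1/\varepsilon)-\log4.
$$

For a sequence in the definition of $\Gamma$, let $z_k$ be the point of $[\varepsilon,1]$ nearest to $x_k$. The $z_k$ decrease from 1 to $\varepsilon$. Whenever $z_k<z_{k-1}$,

$$
x_{k-1}H(x_k)^{1/2}\ge z_{k-1}/z_k\ge e\log(z_{k-1}/z_k).
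$$

Summation gives $\Gamma(H)\ge e\sqrt2\log(1/\varepsilon)$. Divide both bounds by $\int H^{1/2}$ and let $\varepsilon$ tend to zero. □

There is a more explicit formula for $\Lambda$. The greatest convex minorant of $u\mapsto H(u^{1/2})$ can be written as $\int_u^\infty b$, where $b$ is nonnegative and decreasing, with bounded support. A function and its greatest convex minorant lie above the same straight lines. Hence, for $s>0$,

$$
\inf_{u>0}\big(H(u^{1/2})+su\big)=\inf_{u>0}\Big(\int_u^\infty b+su\Big)=\int_0^\infty\min(b(u),s)\,du.
$$

Put $s=1/4r^2$ and integrate over $r$. Because $\int_0^\infty\min(b,1/4r^2)\,dr=b^{1/2}$,

$$
\Lambda(H)=\int_0^\infty b(u)^{1/2}\,du. \tag{2}
$$

### 2.4 Example

Suppose $D(x)\le(A/x)^V$ for $0<x\le A$, the type of bound satisfied by a Euclidean class. The corresponding profile has $b(u)=V/2u$ on $(0,A^2)$, and $b(u)=0$ for larger $u$. By Theorem 2.1, every Rademacher process on such an index set satisfies

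$$
\mathbb P\sup_tZ(t)\le A(2V)^{1/2}.
$$

The bound is asymptotically attained as $V\to\infty$. □

## 3. CHAINING AND TREES

Consider a sub-Gaussian process, restricted to a finite subset of $T$ that contains $t_0$. Let $x_0\ge x_1\ge\cdots$ be positive numbers tending to zero, with $x_0\ge\delta$. Put $T(0)=\{t_0\}$. For $k\ge1$ let $T(k)$ be a maximal subset whose points are more than $x_k$ apart.

Each point of $T(k)$ lies within $x_{k-1}$ of a point of $T(k-1)$. The expected maximum of $m$ increments, each across a distance at most $x$, is at most $x(2\log m)^{1/2}$. Consequently

$$
\mathbb P\max_{T(k)}Z\le\mathbb P\max_{T(k-1)}Z+x_{k-1}(2\log D(x_k))^{1/2}.
$$

For large $k$ every point is at distance zero from $T(k)$. It follows that

$$
\mathbb P\sup_tZ(t)\le\sum_{k\ge1}x_{k-1}(2\log D(x_k))^{1/2}. \tag{3}
$$

If $\log D\le H$ and $H(x_0)=0$, then $x_0\ge\delta$. Thus $M_{\rm sub}(H)\le\Gamma(H)$. If we take $x_k=\delta e^{u-k}$ and average (3) over $0<u<1$, we get (1) with $K=e\sqrt2$. That proves the upper bounds in Theorem 2.2.

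Both lower bounds use the same type of index set. Given positive integers $n_1,\dots,n_m$ and distances $x_1>\cdots>x_m>0$, let $T$ consist of the sequences $t=(t_1,\dots,t_m)$ with $1\le t_k\le n_k$. They are the leaves of a tree. Put $\rho(s,t)=x_j$ if $s$ and $t$ first differ in coordinate $j$, and write $D_k=n_1\cdots n_k$. Then $D(x)=D_k$, where $k$ is the last index with $x_k>x$. For $x\ge x_1$ we have $D(x)=1$. In particular, $\log D\le NH$ whenever

$$
\log D_k\le NH(x_k)\qquad\text{for }k=1,\dots,m. \tag{4}
$$

### 3.1 Example

This example gives the lower bound in Theorem 2.1(ii). Let $b$ be as in (2). Fix $\eta>0$, and choose $m$ so that $b$ vanishes beyond $(m+1)\eta$. Define $x_k^2=(m+1-k)\eta$ for $0\le k\le m$, and

$$
\theta_k=\int_{x_k^2}^{x_{k-1}^2}b(u)\,du,\qquad n_k=\lfloor\exp(N\theta_k)\rfloor\qquad\text{for }1\le k\le m.
$$

Condition (4) holds because $\theta_1+\cdots+\theta_k$ is the value of the convex minorant at $x_k^2$.

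Attach an independent standard normal variable to each initial segment $(t_1,\dots,t_k)$, and put

$$
Z(t)=(\eta/2)^{1/2}\sum_{k=1}^m g(t_1,\dots,t_k).
$$

Then $\mathbb P|Z(s)-Z(t)|^2=\rho(s,t)^2$. Choose a leaf one coordinate at a time, always taking the largest of the available normal variables. The variable chosen at step $k$ has expected value $(2N\theta_k)^{1/2}+o(N^{1/2})$. Therefore

$$
\liminf_{N\to\infty}N^{-1/2}M_{\rm gauss}(NH)\ge\sum_{k=1}^m(\eta\theta_k)^{1/2}\ge\int_\eta^\infty b(u)^{1/2}\,du,
$$

by the Cauchy–Schwarz inequality. The last integral tends to $\Lambda(H)$ as $\eta\to0$. □

In that example the contributions from different levels are independent. A sub-Gaussian process can make them all large at the same leaf.

### 3.2 Example

This example gives the lower bound in Theorem 2.2(ii). Fix $q>1$, an integer $m$, and an $x_0$ with $H(x_0)=0$. Define

$$
x_k=x_0q^{-k},\qquad w_k=(2H(x_k))^{1/2},\qquad D_k=2^{\lfloor NH(x_k)/\log2\rfloor}.
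$$

Each $D_{k-1}$ divides $D_k$, so these numbers determine a tree with $m$ levels that satisfies (4).

Let $a_l$ be the smallest cost of chaining from $x_0$ to $x_l$ through the grid:

$$
a_0=0,\qquad a_l=\min_{0\le j<l}(a_j+x_jw_l).
$$

The $a_l$ increase with $l$, because the $w_l$ do. By construction,

$$
0\le a_l-a_{j-1}\le qx_jw_l\qquad\text{for }1\le j\le l. \tag{5}
$$

Choose a leaf $\tau$ uniformly at random. Let $\ell(t)$ be the length of the initial segment on which $t$ agrees with $\tau$. The distribution of $\ell(t)$ does not depend on $t$. Define

$$
Z(t)=q^{-2}N^{1/2}\big(a_{\ell(t)}-\mathbb Pa_{\ell(t)}\big).
$$

Suppose $s$ and $t$ first differ in coordinate $j$. A symmetry of the tree interchanges them, so $Z(s)-Z(t)$ has a symmetric distribution. Put $\ell^*=\max(\ell(s),\ell(t))$. If $\ell^*<j$, the increment vanishes. Otherwise the smaller of the two lengths equals $j-1$, and (5) gives

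$$
|Z(s)-Z(t)|\le x_j\,q^{-1}N^{1/2}w_{\ell^*}.
$$

For $l\ge j$ we have $\mathbb P\{\ell^*\ge l\}=2/D_l\le4\exp(-Nw_l^2/2)$. Because $q>1$, for all large $N$ this bound is less than $\mathbb P\{|g|\ge q^{-1}N^{1/2}w_l\}$, for every $l\le m$ with $w_l>0$.

Given $z>0$, apply that comparison at the first $l\ge j$ for which $q^{-1}N^{1/2}w_l\ge z$. The result is

$$
\mathbb P\{|Z(s)-Z(t)|\ge z\rho(s,t)\}\le\mathbb P\{|g|\ge z\}.
$$

If there is no such $l$, the left side is zero. Together with symmetry, this tail bound makes $Z$ sub-Gaussian.

The process reaches its maximum at $\tau$, where $\ell(\tau)=m$. Also $\mathbb Pa_{\ell(t)}\le\sum_la_l/D_l$, which tends to zero as $N\to\infty$ because $a_l=0$ whenever $w_l=0$. Hence

$$
\liminf_{N\to\infty}N^{-1/2}M_{\rm sub}(NH)\ge q^{-2}a_m.
$$

Extend the cheapest chain ending at $x_m$ through $x_{m+1},x_{m+2},\dots$. That shows

$$
\Gamma(H)\le a_m+\sum_{k>m}x_{k-1}w_k\le a_m+\frac{q^2}{q-1}\int_0^{x_m}(2H(x))^{1/2}\,dx.
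$$

Let $m\to\infty$ and then $q\to1$. The proof of Theorem 2.2 is complete. □

## 4. AN INFORMATION INEQUALITY FOR RANDOM SIGNS

Example 3.2 rules out any proof of Theorem 2.1 based only on Gaussian tail bounds for single increments. The argument in this section uses the independence of the signs.

Write $I(U;V)$ for mutual information and $\mathrm{KL}$ for relative entropy. Only their elementary properties are needed, such as the chain rule and the data processing inequality (Cover and Thomas, 2006). For a random vector $X$ whose distribution $\mu$ has finite support, define

$$
J_\mu(r)=I(X;X+rg).
$$

This is a bounded, decreasing function of $r>0$. For every fixed vector $c$,

$$
J_\mu(r)=\frac{\mathbb P|X-c|^2}{2r^2}-\mathrm{KL}\big(\operatorname{law}(X+rg)\,\|\,\operatorname{law}(c+rg)\big). \tag{6}
$$

The first step compares one logistic observation with one normal observation.

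### 4.1 Lemma

*Let $X$ take finitely many real values. Let $B$ take values $\pm1$, with $\mathbb P(B\mid X)=\tanh(sX+\beta)$ for constants $s\ge0$ and $\beta$. Then*

$$
I(X;B)\le I(X;sX+g).
$$

**Proof.** Fix a finite set $A$ containing the values of $X$. Constants $C$ will depend only on $A$. For a distribution $\mu$ on $A$, write $j(\mu,v)=I(X;v^{1/2}X+g)$. Let $\Delta(v)$ be the supremum of $I(X;B)-j(\mu,v)$ over all such $\mu$ and all $\beta$, with $s=v^{1/2}$. Then $\Delta(0)=0$. It suffices to prove

$$
\Delta(v+\eta)\le\Delta(v)+C\eta^{3/2}\qquad\text{for }v\ge0,\ 0<\eta\le1, \tag{7}
$$

because summation over finer and finer partitions then gives $\Delta\le0$.

Define

$$
\kappa(p)=\tfrac12(1+p)\log(1+p)+\tfrac12(1-p)\log(1-p).
$$

A sign with mean $p$ has entropy $\log2-\kappa(p)$. Note also that

$$
\kappa(\tanh\theta)=\theta\tanh\theta-\log\cosh\theta.
$$

Fix $\mu$ and a $p$ in $(-1,1)$. For each $s$ choose $\beta(s)$ so that $\theta=sX+\beta(s)$ satisfies $\mu\tanh\theta=p$. Call the corresponding sign $B_s$. Then

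$$
I(X;B_s)=\mu\,\kappa(\tanh\theta)-\kappa(p). \tag{8}
$$

Implicit differentiation gives $\mu[(X+\beta')\operatorname{sech}^2\theta]=0$. Thus $-\beta'$ is a weighted mean of $X$, and $|\beta'|\le C$. Because $\theta$ differs from $s(X+\beta')$ by a constant,

$$
\frac d{ds}I(X;B_s)=\mu[\theta(X+\beta')\operatorname{sech}^2\theta]=s\min_c\mu[(X-c)^2\operatorname{sech}^2\theta].
$$

Let $m(s)=\mathbb P\operatorname{var}(X\mid B_s)$, and write $\mathbb P(X\mid B_s)$ as $c+dB_s$. Because $B_s^2=1$,

$$
m(s)=\mathbb P\big((X-c)B_s-d\big)^2\ge\mathbb P\operatorname{var}\big((X-c)B_s\mid X\big)=\mu[(X-c)^2\operatorname{sech}^2\theta].
$$

The derivative of $I(X;B_s)$ is therefore at most $s\,m(s)$.

The function $m$ has Lipschitz constant at most $C$. Indeed, it is a minimum of mean squared errors over predictors with values in the convex hull of $A$, and the conditional probabilities of $B_s$ have derivatives bounded by $C$. Put $s=v^{1/2}$ and $s'=(v+\eta)^{1/2}$, so that $s'-s\le\eta^{1/2}$. Integration gives

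$$
I(X;B_{s'})\le I(X;B_s)+\tfrac12\eta\,m(s)+C\eta^{3/2}. \tag{9}
$$

A faint normal observation supplies almost the same increase in information. For every distribution $\lambda$ on $A$,

$$
j(\lambda,\eta)\ge\tfrac12\eta\operatorname{var}_\lambda(X)-C\eta^2. \tag{10}
$$

To see this, apply (6) with $r=\eta^{-1/2}$ and $c$ equal to the mean of $\lambda$. By Jensen's inequality, the relative entropy is at most the logarithm of the second moment of the likelihood ratio. That second moment equals $\mathbb P\exp(\eta X_1X_2)$, where $X_1$ and $X_2$ are independent centered copies of $X$. It is at most $1+C\eta^2$.

Let $Y=\eta^{1/2}X+g$, with $g$ independent of $(X,B_s)$. Apply (10) conditionally on $B_s$, substitute in (9), and use the chain rule:

$$
\begin{aligned}
I(X;B_{s'})&\le I(X;B_s)+I(X;Y\mid B_s)+C\eta^{3/2}\\
&=I(X;Y)+I(X;B_s\mid Y)+C\eta^{3/2}.
\end{aligned}
$$

Conditioning on $Y$ changes the distribution of $X$ to some $\mu_Y$ on $A$. It does not change the distribution of $B_s$ given $X$. Hence

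$$
I(X;B_s\mid Y)\le\mathbb Pj(\mu_Y,v)+\Delta(v).
$$

Two normal observations with precisions $\eta$ and $v$ reduce, by sufficiency, to one with precision $v+\eta$. That is,

$$
I(X;Y)+\mathbb Pj(\mu_Y,v)=j(\mu,v+\eta).
$$

We have shown that $I(X;B_{s'})-j(\mu,v+\eta)\le\Delta(v)+C\eta^{3/2}$. As $p$ runs through $(-1,1)$, the intercept $\beta(s')$ runs through the real line. Inequality (7) follows. □

The lemma controls the rate of change of a potential function. For a finitely supported $\mu$ on the line, a $p$ in $[-1,1]$, and $r>0$, define

$$
\Psi(r,\mu,p)=r\inf_\beta\big[\mu\log\cosh(X/r+\beta)-\beta p\big].
$$

As an infimum of affine functions, $\Psi$ is concave in $(\mu,p)$.

### 4.2 Lemma

*If $X$ has distribution $\mu$, and $S$ is any sign with mean $p$, then*

$$
\mathbb P(XS)-r\log2\le\Psi(r,\mu,p)\le\mu X^2/2r. \tag{11}
$$

*For $0<r<r'$,*

$$
\Psi(r,\mu,p)-\Psi(r',\mu,p)\le(r'-r)\big(\kappa(p)+J_\mu(r)\big). \tag{12}
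$$

**Proof.** The lower bound in (11) follows from $\log\cosh\theta\ge\theta S-\log2$. For the upper bound take $\beta=0$.

If $|p|<1$, the infimum is attained where $\theta=X/r+\beta$ satisfies $\mu\tanh\theta=p$. The minimizing $\beta$ depends smoothly on $r$. Differentiation gives

$$
-\frac{\partial\Psi}{\partial r}=\mu[\theta\tanh\theta-\log\cosh\theta]=\kappa(p)+I(X;B_{1/r}),
$$

by (8). Lemma 4.1 bounds the last term by $J_\mu(r)$. Because $J_\mu$ decreases, (12) follows.

If $p=\pm1$, then $\Psi=p\,\mu X-r\log2$ and $\kappa(p)=\log2$, so (12) again holds. □

To pass to $n$ dimensions, condition coordinate $i$ on the noisy observations before it and on the signs after it.

### 4.3 Theorem

*Let $X$ be a random vector in $\mathbb R^n$ with a finitely supported distribution $\mu$. Whatever the dependence between $X$ and the vector $\sigma$ of independent signs,*

$$
\mathbb P\langle X,\sigma\rangle\le\int_0^\infty J_\mu(r)\,dr.
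$$

**Proof.** Let $W$ be a standard Brownian motion in $\mathbb R^n$, independent of $(X,\sigma)$. Put $Y(r)=X+W(r^2)$ and

$$
U_i(r)=\big(Y_1(r),\dots,Y_{i-1}(r),\sigma_{i+1},\dots,\sigma_n\big).
$$

Given $U_i(r)$, let $\mu_{i,r}$ be the conditional distribution of $X_i$, and let $p_{i,r}$ be the conditional mean of $\sigma_i$. We first show that

$$
\sum_{i=1}^n\mathbb P\big[\kappa(p_{i,r})+J_{\mu_{i,r}}(r)\big]=J_\mu(r). \tag{13}
$$

For fixed $r$, let $E_i$ be the entropy of $(Y_1,\dots,Y_i,\sigma_{i+1},\dots,\sigma_n)$, calculated with respect to a product of Lebesgue and counting measures. All these entropies are finite. Let $c$ be the entropy of the $N(0,r^2)$ distribution.

The difference $E_i-E_{i-1}$ equals the conditional entropy of $Y_i$ given $U_i$, minus the conditional entropy of $\sigma_i$ given $U_i$. The noise $W_i$ is independent of $(X_i,U_i)$. Thus

$$
E_i-E_{i-1}=\big(c+\mathbb PJ_{\mu_{i,r}}(r)\big)-\big(\log2-\mathbb P\kappa(p_{i,r})\big).
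$$

Also $E_n=nc+J_\mu(r)$. Independence of the signs gives $E_0=n\log2$. Summation over $i$ proves (13).

Now define

$$
\Theta(r)=\sum_{i=1}^n\mathbb P\,\Psi(r,\mu_{i,r},p_{i,r}).
$$

For $r<r'$, the vector $U_i(r')$ is obtained from $U_i(r)$ by adding independent noise. The pair $(\mu_{i,r'},p_{i,r'})$ is therefore the conditional expectation of $(\mu_{i,r},p_{i,r})$ given $U_i(r')$. Concavity, followed by (12) and (13), gives

$$
\Theta(r')\ge\sum_{i=1}^n\mathbb P\,\Psi(r',\mu_{i,r},p_{i,r})\ge\Theta(r)-(r'-r)J_\mu(r).
$$

Sum over a partition of an interval $[r_0,r_1]$, and let the mesh tend to zero, to get $\Theta(r_0)\le\Theta(r_1)+\int_{r_0}^{r_1}J_\mu$. Applied conditionally, the bounds (11) turn this inequality into

$$
\mathbb P\langle X,\sigma\rangle-nr_0\log2\le\frac{\mathbb P|X|^2}{2r_1}+\int_{r_0}^{r_1}J_\mu(r)\,dr.
$$

Let $r_0\to0$ and $r_1\to\infty$. □

## 5. FROM INFORMATION TO CAPACITY

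Suppose $X$ takes its values in a set with packing numbers $D$. Rounding $X$ to a maximal separated subset, and applying (6) conditionally, gives $J_\mu(r)\le\log D(x)+x^2/2r^2$. To match Example 3.1 we must halve the second term. That takes three lemmas, in all of which $\mu$ is a finitely supported distribution on $\mathbb R^n$.

### 5.1 Lemma

*If $X$ has distribution $\mu$ and $Y=X+g$, there is a standard normal vector $G$, a measurable function of $Y$, for which $\mathbb P\langle X,G\rangle\ge2I(X;Y)$.*

**Proof.** Start with $n=1$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $f$ for the density of $Y$. Define

$$
R(y)=\Phi^{-1}\big(\mathbb P\Phi(y-X)\big),\qquad G=R(Y).
$$

The map $R$ is smooth and increasing, $R(y)-y$ is bounded, and $G$ is standard normal. The function $\phi\circ\Phi^{-1}$ is concave, because its derivative is $-\Phi^{-1}$. Jensen's inequality gives

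$$
f(y)=\mathbb P\phi(y-X)\le\phi(R(y)).
$$

Thus $R'=f/\phi(R)$ lies in $(0,1]$.

Integration by parts against the normal density gives $\mathbb P(gG)=\mathbb PR'(Y)$ and $\mathbb P(YG)=\mathbb P(1/R'(Y))$. The boundary terms vanish because $R$ and its inverse grow linearly. Since $1/a-a\ge-2\log a$ for $0<a\le1$,

$$
\mathbb P(XG)\ge-2\,\mathbb P\log R'(Y)=2\big(\mathbb P\log\phi(G)-\mathbb P\log f(Y)\big)=2I(X;Y).
$$

For general $n$, construct $G_i$ from $Y_i$ in this way, conditionally on $Y_1,\dots,Y_{i-1}$. Each $G_i$ is standard normal and independent of the earlier coordinates of $Y$. The $G_i$ are therefore independent. Add the conditional inequalities and use the chain rule for the entropy of $Y$. □

### 5.2 Lemma

*If $X$ and $X'$ both have distribution $\mu$, with any joint distribution, then*

$$
J_\mu(r)\le I(X;X')+\frac{\mathbb P|X-X'|^2}{4r^2}.
$$

**Proof.** Rescale to make $r=1$. Take $g$ independent of $(X,X')$, and put $Q=I(X;X+g\mid X')$. The chain rule gives

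$$
J_\mu(1)\le I(X;X')+Q. \tag{14}
$$

Apply Lemma 5.1 conditionally on $X'$. It produces a standard normal $G$, independent of $X'$, that is a function of $(X',X+g)$. Consequently

$$
\mathbb P\langle X-X',G\rangle\ge2Q,\qquad I\big(X;(X',G)\big)\le I(X;X')+Q.
$$

The pair $(X',X'+G)$ has the same distribution as $(X,X+g)$, so

$$
J_\mu(1)=-\mathbb P\log\sum_t\mu\{t\}\exp\big(\langle t-X',G\rangle-\tfrac12|t-X'|^2\big).
$$

For every distribution $\pi$ and every function $u$, Jensen's inequality gives $\log\mu e^u\ge\pi u-\mathrm{KL}(\pi\|\mu)$. Take $\pi$ to be the conditional distribution of $X$ given $(X',G)$. Then

$$
\begin{aligned}
J_\mu(1)&\le I\big(X;(X',G)\big)-\mathbb P\langle X-X',G\rangle+\tfrac12\mathbb P|X-X'|^2\\
&\le I(X;X')-Q+\tfrac12\mathbb P|X-X'|^2.
\end{aligned}
$$

Average this inequality with (14). □

### 5.3 Lemma

*Let $D$ denote the Euclidean packing numbers of the support of $\mu$. For each $x>0$ there exist $X$ and $X'$, both with distribution $\mu$, such that $|X-X'|\le x$ and $I(X;X')\le\log D(x)$.*

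**Proof.** Write $s\sim t$ if $|s-t|\le x$, and write $\mu_t$ for the mass at a support point $t$. Minimize

$$
\tfrac12\sum_{s\sim t}w_sw_t-\sum_t\mu_t\log w_t
$$

over positive weights, the first sum running over ordered pairs. The diagonal terms and the logarithms ensure that a minimum exists. At the minimum, $w_tc_t=\mu_t$, where $c_t=\sum_{s\sim t}w_s$.

Give the pair $(s,t)$ probability $w_sw_t$ when $s\sim t$, and zero otherwise. Both marginal distributions equal $\mu$. By Jensen's inequality,

$$
I(X;X')=\sum_t\mu_t\log\frac{w_t^2}{\mu_t^2}\le\log\sum_t\frac{w_t^2}{\mu_t}=\log\sum_t\frac{w_t}{c_t}.
$$

Attach to each $t$ an independent exponential variable with rate $w_t$. Retain $t$ if its variable is the smallest among those attached to the points $s\sim t$. This happens with probability $w_t/c_t$. The retained points are more than $x$ apart, so their expected number is at most $D(x)$. □

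Taken together, Lemmas 5.2 and 5.3 give

$$
J_\mu(r)\le\log D(x)+\frac{x^2}{4r^2}\qquad\text{for all }x,r>0. \tag{15}
$$

It remains to integrate over $r$.

### 5.4 Lemma

*Let $h$ be decreasing on $(0,\delta)$, with $h\ge h_0\ge0$ and $0<L=\int_0^\delta h<\infty$. Let $S$ be a finite subset of a Euclidean ball of radius $\delta$, whose packing numbers satisfy $\log D\le h^2$ on $(0,\delta)$. Then*

$$
\mathbb P\max_{v\in S}\langle v,\sigma\rangle\le(4L^2-\delta^2h_0^2)^{1/2}.
$$

**Proof.** Let $\mu$ be the distribution of a maximizing point. By Theorem 4.3 it suffices to bound $\int J_\mu$.

For $m>0$ let $x(m)$ be the length of the interval $\{x\in(0,\delta):h(x)>mx\}$. Then

$$
\int_0^\infty x(m)^2\,dm=\int_0^\delta2x\,\frac{h(x)}x\,dx=2L.
$$

Fix $\lambda\ge1$ and put $m=\lambda/2r$. If $x(m)<\delta$, let $x$ decrease to $x(m)$ in (15). That gives

$$
4r^2J_\mu(r)\le(1+\lambda^2)x(m)^2.
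$$

If $x(m)=\delta$, as happens for every $m<h_0/\delta$, use (6) with $c$ at the center of the ball:

$$
4r^2J_\mu(r)\le2\delta^2=(1+\lambda^2)x(m)^2-(\lambda^2-1)\delta^2.
$$

A change of variable from $r$ to $m$ now gives

$$
\int_0^\infty J_\mu(r)\,dr\le(\lambda+\lambda^{-1})L-\tfrac12(\lambda-\lambda^{-1})\delta h_0.
$$

Choose $\lambda^2=(2L+\delta h_0)/(2L-\delta h_0)$, which is permissible because $\delta h_0\le L$. □

### Proof of Theorem 2.1

Restrict a Rademacher process to a finite subset of $T$. The vectors $v(t)$ lie within $\delta$ of $v(t_0)$, and their Euclidean packing numbers are at most $D$. We may assume that $\delta>0$ and that the integral in (1) is finite. Lemma 5.4, with $h=(\log D)^{1/2}$ and $h_0=0$, gives (1) with $K=2$.

Theorem 4.3 and inequality (15), applied to a maximizing vector, give $M_{\rm rad}(H)\le\Lambda(H)$. Both bounds pass to Gaussian processes, as explained in Section 2. Examples 3.1 and 2.3 supply the matching lower bounds. □

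Pollard's Theorems 3.2 and 3.3 concern absolute values, in $\mathcal L^1$ and in $\mathcal L^2$. The same leading constant serves for both, after a small change inside the logarithm.

### 5.5 Corollary

*For every Rademacher process and every centered Gaussian process,*

$$
\mathbb P\sup_t|Z(t)-Z(t_0)|\le2\int_0^\delta(\log2D(x))^{1/2}\,dx,
$$

$$
\Big(\mathbb P\sup_t|Z(t)-Z(t_0)|^2\Big)^{1/2}\le2\int_0^\delta(\log4D(x))^{1/2}\,dx.
$$

*In neither inequality can the factor in front of the integral be reduced.*

**Proof.** It suffices to treat a Rademacher process on a finite subset of $T$, with $\delta>0$ and finite integrals. The vectors $\pm(v(t)-v(t_0))$ have norms at most $\delta$ and packing numbers at most $2D$. Lemma 5.4 gives the first inequality.

Let $M$ be the maximum of $\langle v,\sigma\rangle$ over these vectors, attained at $X$. Let $M_i$ be the maximum after $\sigma_i$ is reversed. Then $M-M_i\le2|X_i|$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Chapter 3) gives

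$$
\operatorname{var}M\le\tfrac12\sum_i\mathbb P(M-M_i)_+^2\le2\delta^2.
$$

For $x<\delta$ we have $D(x)\ge2$. Apply Lemma 5.4 with $h^2=\log4D$ and $h_0^2=\log8>2$, to get

$$
\mathbb PM^2\le4L^2-\delta^2\log8+2\delta^2\le4L^2.
$$

For optimality, note that $\mathbb P\sup_t|Z(t)-Z(t_0)|\ge\mathbb P\sup_tZ(t)$. Under the constraint $\log D\le NH$, with $H$ as in Example 2.3, the extra factors inside the logarithms change the integrals by only $O(1)$ as $N\to\infty$. □

## 6. EMPIRICAL PROCESSES

Let $\xi_1,\dots,\xi_n$ be independent observations from $P$. Write $P_n$ for the empirical measure and $\nu_n=n^{1/2}(P_n-P)$ for the empirical process. Let $\mathcal F$ be a countable class of measurable functions, with an envelope $F$ for which $PF^2<\infty$. Write $D_2(x,\mathcal F,Q)$ for its packing numbers in $\mathcal L^2(Q)$.

With an independent second sample $\{\xi_i'\}$, Jensen's inequality and symmetry give

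$$
\mathbb P\sup_{\mathcal F}\nu_nf\le\mathbb P\sup_{\mathcal F}n^{-1/2}\sum_i\sigma_i\big(f(\xi_i)-f(\xi_i')\big)\le2\,\mathbb P\sup_{\mathcal F}n^{-1/2}\sum_i\sigma_if(\xi_i).
$$

Given the sample, the last sum is a Rademacher process for the $\mathcal L^2(P_n)$ distance. Theorem 2.1 and Example 2.4 apply conditionally. Averaging over the sample gives the next result.

### 6.1 Theorem

*For such a class and every $n$,*

$$
\mathbb P\sup_{\mathcal F}\nu_nf\le4\,\mathbb P\int_0^\infty\big(\log D_2(x,\mathcal F,P_n)\big)^{1/2}\,dx. \tag{16}
$$

*If $D_2(\varepsilon(QF^2)^{1/2},\mathcal F,Q)\le(A/\varepsilon)^V$ for $0<\varepsilon\le A$ and all finitely supported $Q$ with $QF^2>0$, then*

$$
\mathbb P\sup_{\mathcal F}\nu_nf\le A\,(8V\,PF^2)^{1/2}.\qquad\square
$$

The factor $(\pi/2)^{1/2}$ has gone. The factor of 2 from symmetrization cannot be removed from (16).

### 6.2 Example

*The constant in (16) cannot be replaced by a number smaller than $(8/\log2)^{1/2}=3.397\ldots$.*

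Let $P$ be uniform on $(0,1)$. Fix $\eta$ in $(0,1)$ and put $F(u)=1/(u+\eta)$. Let $\mathcal F$ consist of the functions $F1_A$, where $A$ is a finite union of intervals with rational endpoints. Such a set can cover the sample while having arbitrarily small measure. Thus

$$
\mathbb P\sup_{\mathcal F}\nu_nf=n^{1/2}PF=n^{1/2}\log(1+1/\eta).
$$

For $v$ in $[0,1]$, group the functions according to their values at the observations in $(0,v]$. There are at most $2^{nP_n(0,v]}$ groups. In $\mathcal L^2(P_n)$ each group lies in a ball with squared radius

$$
R_n^2=\tfrac14P_n\big(F^21_{(v,1)}\big).
$$

For $m$ points in such a ball, the squared distances between unordered pairs sum to at most $m^2R_n^2$. If the points are more than $x$ apart, it follows that $m(x^2-2R_n^2)\le x^2$.

Almost surely, $2R_n^2$ converges to a limit no larger than $1/(2v+2\eta)$. When $x^2$ exceeds that number, $m$ stays bounded, and so

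$$
\limsup_n n^{-1}\log D_2(x,\mathcal F,P_n)\le v\log2\qquad\text{almost surely}.
$$

Take $v=1/2x^2$ for $2^{-1/2}\le x\le(2\eta)^{-1/2}$, and $v=0$ for larger $x$. For smaller $x$ use $D_2\le2^n$. That last bound holds for every $x$, and $D_2=1$ for $x\ge1/\eta$. Fatou's lemma therefore gives

$$
\limsup_n n^{-1/2}\,\mathbb P\int_0^\infty(\log D_2)^{1/2}\,dx\le\big(\tfrac12\log2\big)^{1/2}\big(1+\tfrac12\log(1/\eta)\big).
$$

Compare with the expected supremum, and let $\eta\to0$. □

## 7. REMARKS AND HISTORY

Inequality (1) goes back to Dudley (1967). Familiar explicit constants for its sub-Gaussian versions include 12 (Boucheron, Lugosi and Massart, 2013, Chapter 13) and $4\sqrt2$ (Giné and Nickl, 2016, Section 2.3). Talagrand (1987) and Bednorz and Latała (2014) determined the expected supremum of each Gaussian process and each Rademacher process, up to universal factors. The question here is the exact worst case when only the capacity is known.

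The recursion (3) is Pollard's, with the radii left free. Averaging over a shifted geometric grid with ratio $e$ is a standard device in online algorithms; see Chrobak, Kenyon, Noga and Young (2008). A factor of $e$ also appears in the preprint arXiv:2612.31552, which compares sub-Gaussian with Gaussian suprema using the constant $2e$. I claim no novelty for the upper bounds in Theorem 2.2. The contribution is Example 3.2, which shows that chaining is asymptotically optimal for every profile.

The process in Example 3.1 is the generalized random energy model of Derrida (1985). Formulas like (2) are well known for its maximum; see Bovier and Kurkova (2004).

Section 4 belongs to a recent line of work. Liu (2025) characterized Gaussian suprema, up to constants, through the information in couplings of a distribution with itself, the type of coupling used in Section 5. Zadik (2026) connected Gaussian suprema with the integrated error of estimation in normal noise.

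The closest earlier result that I know is Theorem 2.1 of the preprint arXiv:2612.49174. It contains the analogue of Theorem 4.3 with a normal vector in place of $\sigma$. For signs it gives Theorem 4.3 with an extra factor $(\pi/2)^{1/2}$. Combined with the rounding bound at the start of Section 5, it would give $K=2\sqrt\pi=3.54\ldots$ for Rademacher processes. The removal of the factor $(\pi/2)^{1/2}$, through Lemma 4.1 and Theorem 4.3, is the main new step of the present paper.

Several tools are borrowed. The use of a faint extra observation in Lemma 4.1 follows the incremental channel argument of Guo, Shamai and Verdú (2005). The potential $\Psi$ is the dual form of an entropic transport problem. The telescoping sum behind (13) is a form of the sum identity of Csiszár and Körner (1978). Lemma 5.1 uses the coordinatewise quantile transformation, as in Talagrand (1996), and the bound $R'\le1$ is a one-dimensional case of the contraction theorem of Caffarelli (2000). Lemma 5.3 combines the matrix scaling of Sinkhorn (1964) with a weighted form of the Caro–Wei bound for independent sets. Liu (2025) used a calculation like that in Lemma 5.4, up to constants.

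Three constants remain undetermined. For (16), the best constant is only located between $(8/\log2)^{1/2}$ and 4. Example 6.2 concerns the random packing numbers, so it does not settle the corresponding question for a capacity bound that is uniform in $Q$. Finally, suppose one keeps both the absolute values and the unaltered $\log D$ of Pollard's Theorem 3.2. Because $\log2D\le2\log D$ on $(0,\delta)$, Corollary 5.5 places the best constant for centered processes between 2 and $2\sqrt2$. I have not proved that it equals 2.
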